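# A Short Proof of Convergence for SGD with Adaptive Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alfarra et al. [1] proposed an SGD method that re-estimates its batch size and step size in every iteration. They proved that on smooth, strongly convex finite sums it converges linearly to a neighborhood of the solution. Most of that proof is spent on calculations for individual sampling strategies. We give a short, self-contained proof with the same constants, based on two observations. First, expected smoothness depends on a sampling only through its second moments, so the batches can be traded for a family of sets in which every data point occurs just twice. Second, an SGD step is the midpoint of a contracting step and a step of pure noise. We also recover the formulas for the optimal batch size, and obtain the $\mathcal O(\epsilon)$ bound on the neighborhood with a better constant.

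## 1 Introduction

Stochastic Gradient Descent (SGD) [2] minimizes a finite sum $f(x)=\frac1n\sum_{i=1}^n f_i(x)$ over $\mathbb R^d$ by looking at a random batch of terms in each iteration. Larger batches are less noisy but more expensive. Gower et al. [3] found the batch size that best balances these effects in their complexity bound, but it depends on the gradients at the unknown minimizer. Alfarra et al. [1] substitute the gradients at the current iterate. Their main theorem guarantees convergence of the resulting adaptive method, and our goal is a simpler proof of it.

**Contributions.**

- **One argument for all samplings.** Lemma 1 reads off the expected smoothness and the gradient noise from any weighted family of sets with the right second moments. It replaces the four calculations of [1].
- **Convergence theory.** Theorem 3 is the main theorem of [1], with the same rate and neighborhood. Its entire proof consists of Appendices A and C, which invoke no earlier result on SGD.
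- **Companion results.** We also derive the optimal batch size (Theorem 2) and the $\mathcal O(\epsilon)$ neighborhood (Corollary 4). Neither is needed to prove Theorem 3.

**Related work.** Bounds in terms of the noise at the optimum go back to [4, 5]. The argument of [1] follows [3]; see also the thesis [6] and the handbook [7]. Sharper bounds for constant step sizes are given in [8].

The closest predecessors of Lemma 1 are [3] and [9]. Theorem 3.6 of [3] bounds the expected smoothness by a sum over the batches containing a given index, and closed forms for specific samplings are derived separately. Gower, Sebbouh and Loizou [9] treat unpartitioned samplings together through a constant ratio of inclusion probabilities, which is our $c_j$. Qu and Richtárik [10] developed the second-moment matrices of samplings, including the splitting of the nice sampling into an identity part and an all-ones part. We add the observation that a sum like the one in [3] may run over sets that are never drawn. The closed forms are then immediate.

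Subtracting tangent planes is a classical device [11, 12]. The contracting half of our step is a step of SGD-star [13], and the splitting is similar in spirit to the bias-variance decomposition for least squares [14].

**SGD Overview.** Throughout, each $f_i$ is smooth and $f$ is $\mu$-strongly convex with minimizer $x^*$. Writing $\Delta(x)=f(x)-f(x^*)$, we have $\nabla f(x^*)=0$ and

$$\langle\nabla f(x),x-x^*\rangle\ \ge\ \Delta(x)+\tfrac\mu2\|x-x^*\|^2. \tag{1}$$

For nonempty $A\subseteq[n]$, let $f_A=\frac1{|A|}\sum_{i\in A}f_i$ and let $L_A>0$ be a Lipschitz constant of $\nabla f_A$. We write $L_i=L_{\{i\}}$.

A *sampling vector* is a random $v\in\mathbb R^n$ with $\mathbb E[v_i]=1$ for all $i$. Setting $f_v=\frac1n\sum_i v_if_i$ gives $\mathbb E\nabla f_v(x)=\nabla f(x)$. Put $\sigma(x)=\mathbb E\|\nabla f_v(x)\|^2$; the *gradient noise* is $\sigma(x^*)$.

Both samplings of [1] split $[n]$ into blocks $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_1,\dots,n_K$, and have a batch size $\tau\in[m]$, where $m=\min_jn_j$. Block $\mathcal C_j$ is drawn with probability $q_j>0$. A batch $S\subseteq\mathcal C_j$ is then drawn, containing $i$ with probability $p_i>0$. We set $v_i=\mathbf 1_{i\in S}/(q_jp_i)$ for $i\in\mathcal C_j$. Given the block, two distinct indices $i,l$ both lie in $S$ with probability $c_jp_ip_l$, where $c_j\in[0,1]$ is as follows.

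**$\tau$-partition nice sampling.** Here $n_j\ge2$ and $S$ is a uniformly random $\tau$-subset of the block. Thus $p_i=\tau/n_j$ and $c_j=\frac{n_j(\tau-1)}{\tau(n_j-1)}$.

**$\tau$-partition independent sampling.** Indices of the block enter $S$ independently, so $c_j=1$. Lemma 1 allows arbitrary $p_i$. After that we take $p_i=\tau/n_j$, as [1] does.

For these samplings $v$ takes finitely many values, so the noise is automatically finite. The remaining assumption of [1] is expected smoothness.

**Assumption 1** (with constant $\mathcal L$). For all $x\in\mathbb R^d$,
$$\mathbb E\|\nabla f_v(x)-\nabla f_v(x^*)\|^2\le2\mathcal L\,\Delta(x).$$

## 2 Deriving the Constants and the Batch Size

**Formulas for $\mathcal L$ and $\sigma$.** Both quantities depend on $v$ only through the numbers $\mathbb E[v_iv_l]$. We may therefore describe these numbers in whichever way is cheapest.

**Lemma 1.** *(i) Suppose that a finite family of nonempty sets $A\subseteq[n]$ with weights $w_A\ge0$ satisfies*

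$$\mathbb E[v_iv_l]=\sum_{A\ni i,l}w_A\qquad\text{for all } i,l\in[n]. \tag{2}$$

*Then $\sigma(x)=\frac1{n^2}\sum_Aw_A|A|^2\|\nabla f_A(x)\|^2$. If the $f_i$ are convex, Assumption 1 holds with*
$$\mathcal L=\frac1n\max_i\sum_{A\ni i}w_A|A|L_A.$$

*(ii) Both partition samplings satisfy (2) with the family of blocks and singletons, weighted by*
$$w_{\mathcal C_j}=\frac{c_j}{q_j},\qquad w_{\{i\}}=\frac{1/p_i-c_j}{q_j}\quad(i\in\mathcal C_j).$$

Each index lies in two members of this family. For the partition samplings the lemma therefore reads

$$\mathcal L(\tau)=\max_j\max_{i\in\mathcal C_j}\frac{c_jn_jL_{\mathcal C_j}+(1/p_i-c_j)L_i}{nq_j}, \tag{3}$$

$$\sigma(x,\tau)=\frac1{n^2}\sum_j\frac1{q_j}\Big[c_jn_j^2\|\nabla f_{\mathcal C_j}(x)\|^2+\sum_{i\in\mathcal C_j}(1/p_i-c_j)\|\nabla f_i(x)\|^2\Big]. \tag{4}$$

The coefficient $1/p_i-c_j$ equals $\frac{n_j(n_j-\tau)}{\tau(n_j-1)}$ for nice sampling and $\frac{1-p_i}{p_i}$ for independent sampling. Hence (3) and (4) are exactly the four formulas in Section 2 of [1].

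**Optimal Batch Size.** Fix an accuracy $\epsilon>0$ and let $\kappa=\frac2{\epsilon\mu}$. In [1, 3], a batch size is called optimal if it minimizes
$$T(\tau)=\max\{\tau\mathcal L(\tau),\ \kappa\tau\sigma(x^*,\tau)\}.$$
This is their bound on the number of gradient evaluations, up to a factor independent of $\tau$. Write
$$M_j=\max_{i\in\mathcal C_j}L_i,\qquad h_j=\|\nabla f_{\mathcal C_j}(x)\|^2,\qquad \bar h_j=\frac1{n_j}\sum_{i\in\mathcal C_j}\|\nabla f_i(x)\|^2.$$
By (3) and (4), $\tau\mathcal L(\tau)=\max_j\ell_j(\tau)$ and $\kappa\tau\sigma(x,\tau)=\rho(\tau)$, where

$$\ell_j(\tau)=\frac{n_jM_j+\tau c_j(n_jL_{\mathcal C_j}-M_j)}{nq_j},\qquad \rho(\tau)=\frac\kappa{n^2}\sum_j\frac{n_j}{q_j}\big[n_j\bar h_j-\tau c_j(\bar h_j-n_jh_j)\big]. \tag{5}$$

These are affine functions of $\tau$, because $\tau c_j$ is. As in [1], we optimize over real $\tau$ and take the slopes of the $\ell_j$ to be nonnegative, that is, $n_jL_{\mathcal C_j}\ge M_j$.

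**Theorem 2.** *Let $x=x^*$. If $\rho$ is nondecreasing, then $\tau=1$ minimizes $T$ on $[1,m]$. If $\rho$ is nonincreasing and the denominators below are nonzero, then $t=\min_rt_r$ minimizes $T$ on $\mathbb R$, and the point of $[1,m]$ nearest to $t$ minimizes $T$ on $[1,m]$. For nice sampling, with $e_j=q_j(n_j-1)$,*

$$t_r=\frac{\frac{nn_r^2}{e_r}(L_{\mathcal C_r}-M_r)+\kappa\sum_j\frac{n_j^3}{e_j}(\bar h_j-h_j)}{\frac{nn_r}{e_r}(n_rL_{\mathcal C_r}-M_r)+\kappa\sum_j\frac{n_j^2}{e_j}(\bar h_j-n_jh_j)},$$

*and for independent sampling,*

$$t_r=\frac{\kappa\sum_j\frac{n_j^2}{q_j}\bar h_j-\frac{nn_r}{q_r}M_r}{\frac n{q_r}(n_rL_{\mathcal C_r}-M_r)+\kappa\sum_j\frac{n_j}{q_j}(\bar h_j-n_jh_j)}.$$

The factor $n_r$ in the last numerator is missing from the formula printed in [1]. With it, the case $K=1$ agrees with [3].

## 3 Adaptive Algorithm

Let $\tau(x)$ be the batch size that Theorem 2 prescribes when $x^*$ is replaced by $x$, rounded to an element of $[m]$. Ties and rounding may be resolved arbitrarily. We read $\epsilon\mu/0$ as $+\infty$.

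> **Algorithm 1** (SGD with adaptive batch size [1]). Given $x^0$, $\epsilon>0$ and a cap $C\ge0$, repeat for $k=0,1,\dots$:
>
> 1. Set $\tau^k=\tau(x^k)$ and $\sigma^k=\sigma(x^k,\tau^k)$.
> 2. Set $\gamma^k=\frac12\min\Big\{\frac1{\mathcal L(\tau^k)},\ \frac{\epsilon\mu}{\min\{C,2\sigma^k\}}\Big\}$.
> 3. Draw a fresh $v^k$ with batch size $\tau^k$, and set $x^{k+1}=x^k-\gamma^k\nabla f_{v^k}(x^k)$.

Since $\min\{C,2\sigma^k\}\le C$, every step size lies between

$$\gamma_{\min}=\tfrac12\min\Big\{\min_{\tau\in[m]}\tfrac1{\mathcal L(\tau)},\ \tfrac{\epsilon\mu}C\Big\}\qquad\text{and}\qquad\gamma_{\max}=\tfrac12\max_{\tau\in[m]}\tfrac1{\mathcal L(\tau)}.$$

Let $\sigma^*$ be any constant with $\sigma(x^*,\tau^k)\le\sigma^*$ almost surely for all $k$. For example, $\max_\tau\sigma(x^*,\tau)$ qualifies.

**Theorem 3** (main theorem of [1]). *Let $f$ be $\mu$-strongly convex. Suppose that the $f_i$ are convex or, more generally, that Assumption 1 holds with constant $\mathcal L(\tau)$ for each batch size $\tau$. Then Algorithm 1 satisfies, for all $k\ge0$,*

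$$\mathbb E\|x^k-x^*\|^2\le(1-\gamma_{\min}\mu)^k\|x^0-x^*\|^2+R,\qquad R=\frac{2\gamma_{\max}^2\sigma^*}{\gamma_{\min}\mu}.$$

**Relation to the original statement.**

- Convexity of the $f_i$ is used tacitly in [1] to justify (3). We need only that each $f_i$ lies above its tangent plane at $x^*$.
- In [1], $\sigma^*$ carries no batch size, and the proof uses it to bound the noise in every iteration. Our definition records this. Appendix E shows that the noise at the optimal batch size alone would not suffice.
- The extrema defining $\gamma_{\min}$ and $\gamma_{\max}$ run over $[n]$ in [1]. Restricting them to the feasible sizes $[m]$ can only strengthen the bound.
- The proof allows any $\tau^k\in[m]$ and $\sigma^k\ge0$ determined by the past. It therefore covers the practical variant of [1], which reuses stored gradient norms.

**Size of the neighborhood.** When $\sigma^k$ is computed exactly, the neighborhood shrinks with $\epsilon$. Let $s_\tau=\sigma(x^*,\tau)$ and $B_\tau=\big(1+\sqrt{\mathcal L(\tau)/\mu}\big)^2$. For $C>0$, define
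$$Q=\max_{\tau\in[m]:\,s_\tau>0}\ s_\tau\max\Big\{\frac1C,\frac{B_\tau}{2s_\tau}\Big\}^2,$$
with $Q=0$ if every $s_\tau$ vanishes. This number does not depend on $\epsilon$.

**Corollary 4.** *For $C>0$, Theorem 3 also holds with $R$ replaced by*
$$R'=\epsilon\,Q\max\Big\{\epsilon\mu\max_\tau\mathcal L(\tau),\ C\Big\},$$
*which is $\mathcal O(\epsilon)$ as $\epsilon\to0$.*

In [1], the role of $B_\tau$ is played by $\big(\sqrt{\mathcal LL+\mu^2}+\sqrt{\mathcal LL}\big)^2/\mu^2$, where $L=L_{[n]}$. That constant is larger, since $L\ge\mu$.

## 4 Comparison of Proofs

The main saving is in the sampling constants. In [1] they take four expansions into pairwise inner products, with thirty displayed steps in total. The calculation of [9] handles the two samplings together, but assumes a common ratio for all pairs of indices, which in general fails for several blocks. Here the constants follow from a comparison of coefficients and one displayed chain of inequalities. That chain does not refer to blocks, batch sizes or the type of sampling.

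The saving in the recursion is smaller, because the argument of [3] is already short once Assumption 1 is granted. The midpoint identity removes the intermediate lemma bounding $\mathbb E\|\nabla f_v(x)\|^2$ [3, Lemma 2.4], although both rest on convexity of the squared norm. It also shows that the contraction factor is nonnegative, which is needed to iterate the recursion.

For the $\mathcal O(\epsilon)$ neighborhood, one triangle inequality replaces the case distinction and the optimization over a threshold in [1].

## Appendix A. Proof of Lemma 1

(i) For any vectors $z_1,\dots,z_n$,
$$\mathbb E\Big\|\sum_iv_iz_i\Big\|^2=\sum_Aw_A\Big\|\sum_{i\in A}z_i\Big\|^2,$$
since by (2) each $\langle z_i,z_l\rangle$ has the same coefficient on both sides. Taking $z_i=\nabla f_i(x)/n$ gives the formula for $\sigma(x)$.

Let $u_i(x)=f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle$. Then $u_i\ge0$ and $\frac1n\sum_iu_i=\Delta$. A nonnegative $\Lambda$-smooth function $\phi$ satisfies $\|\nabla\phi\|^2\le2\Lambda\phi$, because $0\le\phi(x-\nabla\phi(x)/\Lambda)\le\phi(x)-\|\nabla\phi(x)\|^2/(2\Lambda)$. Applying this to $\phi=\sum_{i\in A}u_i$ with $\Lambda=|A|L_A$ gives

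$$\mathbb E\|\nabla f_v(x)-\nabla f_v(x^*)\|^2=\frac1{n^2}\sum_Aw_A\Big\|\sum_{i\in A}\nabla u_i(x)\Big\|^2\le\frac2{n^2}\sum_iu_i(x)\sum_{A\ni i}w_A|A|L_A\le2\mathcal L\,\Delta(x).$$

(ii) For $i\in\mathcal C_j$, both sides of (2) equal $1/(q_jp_i)$ if $l=i$, equal $c_j/q_j$ if $l\in\mathcal C_j\setminus\{i\}$, and vanish otherwise. The weights are nonnegative since $0\le c_j\le1\le1/p_i$. ∎

## Appendix B. Proof of Theorem 2

We have $T=\max\{\ell,\rho\}$, where $\ell=\max_r\ell_r$ is nondecreasing. If $\rho$ is nondecreasing, so is $T$, which proves the first claim.

In the second case, (5) shows that the stated fraction is $t_r=(\rho(0)-\ell_r(0))/(\ell_r'-\rho')$, where primes denote slopes. This is the zero of the increasing function $\ell_r-\rho$. Hence $\ell(t)=\rho(t)=T(t)$ at $t=\min_rt_r$. To the left of $t$ we have $T\ge\rho\ge\rho(t)$, and to the right we have $T\ge\ell\ge\ell(t)$. So $t$ is a minimizer on $\mathbb R$. The claim on $[1,m]$ follows because $T$ is convex. ∎

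## Appendix C. Proof of Theorem 3

Assumption 1 holds with constant $\mathcal L(\tau)$, by hypothesis or by Lemma 1. Fix $x$, $\tau$ and $0<\gamma\le\frac1{2\mathcal L(\tau)}$, and write $r=x-x^*$. The error after one step, $r-\gamma\nabla f_v(x)$, is the midpoint of
$$y=r-2\gamma\big(\nabla f_v(x)-\nabla f_v(x^*)\big)\qquad\text{and}\qquad z=r-2\gamma\nabla f_v(x^*).$$
Since $\mathbb E\nabla f_v(x^*)=0$, we have $\mathbb E\|z\|^2=\|r\|^2+4\gamma^2\sigma(x^*,\tau)$. Assumption 1, followed by (1) and $2\gamma\mathcal L(\tau)\le1$, gives
$$\mathbb E\|y\|^2\le\|r\|^2-4\gamma\langle\nabla f(x),r\rangle+8\gamma^2\mathcal L(\tau)\Delta(x)\le(1-2\gamma\mu)\|r\|^2.$$
Taking any $r\neq0$ shows that $\gamma\mu\le\frac12$. By convexity of the squared norm,

$$\mathbb E\|r-\gamma\nabla f_v(x)\|^2\le\tfrac12\mathbb E\|y\|^2+\tfrac12\mathbb E\|z\|^2\le(1-\gamma\mu)\|r\|^2+2\gamma^2\sigma(x^*,\tau). \tag{6}$$

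The quantities $x^k,\tau^k,\gamma^k$ are fixed before $v^k$ is drawn, so (6) applies to them conditionally on the past. Moreover, $\gamma^k\ge\gamma_{\min}$ and $2(\gamma^k)^2\sigma(x^*,\tau^k)\le\gamma_{\min}\mu R$. Taking expectations,
$$\mathbb E\|x^{k+1}-x^*\|^2-R\le(1-\gamma_{\min}\mu)\big(\mathbb E\|x^k-x^*\|^2-R\big).$$
Since $1-\gamma_{\min}\mu\ge0$ and $R\ge0$, induction on $k$ finishes the proof. ∎

## Appendix D. Proof of Corollary 4

Maximizing $\langle\nabla f(x),r\rangle-\frac\mu2\|r\|^2$ over $r$ in (1), and then using Jensen's inequality, gives $2\mu\Delta(x)\le\|\nabla f(x)\|^2\le\sigma(x,\tau)$. By the triangle inequality in $L^2$ and Assumption 1,
$$\sqrt{s_\tau}\le\sqrt{\sigma(x,\tau)}+\sqrt{2\mathcal L(\tau)\Delta(x)}\le\sqrt{B_\tau\,\sigma(x,\tau)}.$$
Thus $\gamma^k\le\frac{\epsilon\mu}2\max\{\frac1C,\frac{B_\tau}{2s_\tau}\}$ whenever $\tau^k=\tau$ and $s_\tau>0$. If $s_\tau=0$, the noise term in (6) vanishes. In both cases,
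$$2(\gamma^k)^2\sigma(x^*,\tau^k)\le\tfrac12\epsilon^2\mu^2Q=\gamma_{\min}\mu R'.$$
The last paragraph of Appendix C now applies with $R'$ in place of $R$. ∎

## Appendix E. An Example on the Meaning of $\sigma^*$

Theorem 3 becomes false if $\sigma^*$ is read as $\sigma(x^*,\tau(x^*))$. Take $f_i(x)=\frac12(x-a_i)^2$ with $a=(1,1,-1,-1)$, nice sampling on a single block, and $\epsilon=C=\frac29$. Then $x^*=0$, $\mu=\mathcal L(\tau)=1$ and $\gamma_{\min}=\gamma_{\max}=\frac12$. Also,
$$\sigma(x,\tau)=x^2+\frac{4-\tau}{3\tau},\qquad \ell_1(\tau)=\tau,\qquad\rho(\tau)=12+(9x^2-3)\tau.$$
Hence $\tau(x^*)=3$, and this reading would give $R=\frac19$.

At $x^0=0.7$ the line $\rho$ increases, so $\tau^0=1$ and $x^1=0.35\pm0.5$ with equal probabilities. Therefore $\mathbb E|x^1|^2=0.3725$, whereas the bound would be $\frac12(0.7)^2+\frac19<0.357$.
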